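# A short proof of the Nagaev inequality for linear models with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The performance bounds of Wu and Wu (2016) for high-dimensional regression with dependent, heavy-tailed errors rest on a Nagaev inequality for weighted sums of nonlinear processes. This paper gives a short proof of that inequality, in all three dependence regimes and with explicit constants. We expand the indicator of the tail event as a martingale and bound its increments by an elementary inequality for three numbers. The only tools are Taylor's formula, the Hölder and Jensen inequalities, and martingale convergence. The proof uses no blocking, no $m$-dependent approximation and no truncation, and it needs neither Burkholder's inequality nor the Nagaev inequality for independent variables.

**Keywords and phrases:** Dependence adjusted norm, entropy, functional dependence measure, Lasso, Nagaev inequality.

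## 1. Introduction

Consider the linear model

$$Y=X\boldsymbol\beta+e, \tag{1.1}$$

where the design matrix $X$ is $n\times p$, possibly with $p\gg n$, and $e=(e_1,\ldots,e_n)^\top$. The accuracy of $\ell_1$-regularized estimates of $\boldsymbol\beta$ is governed by the coordinates of $X^\top e$. For a fixed design these are weighted sums

$$S_n=a_1e_1+\cdots+a_ne_n$$

with deterministic $a=(a_1,\ldots,a_n)^\top$. Wu and Wu [14, Theorem 2] bounded the tail of $S_n$ by a polynomial term plus a Gaussian term, for dependent errors with only $q>2$ moments. This is the main theorem of their paper, from which its statistical results under polynomial moment conditions are derived. Our goal is to prove it more simply.

The existing proofs known to us reduce the problem to independent blocks, following Liu, Xiao and Wu [8]. In [14] the process is approximated by $m$-dependent ones on dyadic scales, and each scale is cut into odd and even blocks. Burkholder's inequality [3] controls each block, and Nagaev's inequality [11] controls their sums. The threshold is then divided among the scales using specially chosen weights. Zhang and Wu [15] and Jirak [6, Lemma A.1] use the same scheme. The closest recent result is that of Jirak and Wu [7, Lemma 8.2]. As described in their Section 8.1, they apply blocking to the individual lags, in place of dyadic groups of lags, and obtain a maximal inequality.

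We make no reduction to independent sums. We bound $\mathbb E(S_n\mid A)$ for an arbitrary event $A$ by studying the conditional probabilities of $A$, and then take $A=\{S_n\ge x\}$.

Several ingredients of this approach have a history.

- Conditional tail means were used to prove Fuk–Nagaev inequalities by Rio [12] and Marchina [9].
- Conditioning on an event and spreading its entropy over the coordinates goes back to Marton [10]; see also [5].
- Replacing entropy by a power function to handle finite moments appears in [2].
- A weighted Cauchy–Schwarz inequality followed by telescoping is a classical martingale device; see [4].

What we add is inequality (2.3) below. It combines the entropy and the power function so that the dependence is handled by one application of Hölder's inequality.

We work in the framework of Wu [13]. Let $\varepsilon'$ and $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d., and let

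$$e_i=g(\ldots,\varepsilon_{i-1},\varepsilon_i),\qquad \mathbb Ee_i=0,\qquad \|e_i\|_q:=(\mathbb E|e_i|^q)^{1/q}<\infty, \tag{1.2}$$

where $g$ is measurable and $q>2$. Let $e_i^{(j)}$ be obtained from $e_i$ by substituting $\varepsilon'$ for $\varepsilon_j$. The functional dependence measure, its tail sums and the dependence adjusted norm are

$$\delta_{l,q}=\|e_i-e_i^{(i-l)}\|_q,\qquad \Delta_{m,q}=\sum_{l\ge m}\delta_{l,q},\qquad \|e_\cdot\|_{q,\alpha}=\sup_{m\ge0}(m+1)^\alpha\Delta_{m,q}. \tag{1.3}$$

They do not depend on $i$. The same definitions apply with $2$ in place of $q$.

Section 2 contains the whole proof. Section 3 deduces the convergence rate of the Lasso.

We write $|a|_q=(\sum_i|a_i|^q)^{1/q}$ for vectors and, entrywise, for matrices. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Throughout,

$$\gamma=\frac12-\frac1q,\qquad q'=\frac q{q-1},\qquad\text{so that}\qquad \frac1q+\frac12+\gamma=1,\qquad 1-\frac{q'}2=q'\gamma.$$

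## 2. Tail inequalities under functional dependence

Section 2.1 bounds the mean of $S_n$ on an event of given probability. Section 2.2 reads off the Nagaev inequality. The effect of dependence on the polynomial term is measured by

$$W_n=\sum_{l=0}^\infty\big((l+1)\wedge n\big)^{\gamma}\,\delta_{l,q}. \tag{2.1}$$

### 2.1. Conditional mean bound for weighted sums

**Theorem 1.** *Assume (1.2) and $\Delta_{0,q}<\infty$. If $A\in\sigma(\varepsilon_i,\,i\in\mathbb Z)$ has probability $u>0$, then*

$$\mathbb E(S_n\mid A)\le 2|a|_2\Delta_{0,2}\sqrt{\log(1/u)}+6q\,|a|_qW_n\,u^{-1/q}. \tag{2.2}$$

The two terms come from a dichotomy. Reveal the innovations backwards in time, and follow the conditional probability of $A$ while $\varepsilon_i,\ldots,\varepsilon_{i-l}$ are uncovered. If it has not doubled, it is controlled by its initial value. That value is independent of $e_i$, so second moments suffice. If it has doubled, we charge it to the growth of its moment of order $q'$, and the total growth is at most $u$.

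*Proof of Theorem 1.* For $y,z\in[0,1]$ and $\nu\in\{1,q'\}$, put

$$D_\nu(y,z)=(y-z)^2(y\vee z)^{\nu-2},\qquad D_\nu(0,0)=0.$$

*Step 1: an inequality for three numbers.* For all $y,z,v\in[0,1]$,

$$|y-z|\le (2v)^{1/2}D_1(y,z)^{1/2}+D_{q'}(y,z)^{1/2}\big[4D_{q'}(y,v)+4D_{q'}(z,v)\big]^{\gamma}. \tag{2.3}$$

Indeed, with $w=y\vee z$ we have

$$|y-z|=w^{1/2}D_1(y,z)^{1/2}=D_{q'}(y,z)^{1/2}(w^{q'})^{\gamma}.$$

If $w\le2v$, use the first expression. Otherwise $w-v>w/2$, so $w^{q'}\le4D_{q'}(w,v)$, and we use the second.

*Step 2: telescoping.* Let $\mathcal G_j=\sigma(\varepsilon_j,\varepsilon_{j+1},\ldots)$ and $f_j=\mathbb P(A\mid\mathcal G_j)$. We claim that, for any set $I$ of $n$ consecutive integers and any integer $m\ge0$,

$$\sum_{j\in I}\mathbb ED_\nu(f_j,f_{j+m})\le(m\wedge n)T_\nu,\qquad\text{where } T_1=2u\log(1/u),\quad T_{q'}=2qu. \tag{2.4}$$

Let $\phi_1(t)=2t\log t$, with $\phi_1(0)=0$, and $\phi_{q'}(t)=2qt^{q'}$. Since $\phi_\nu''(t)\ge2t^{\nu-2}$ and $\nu<2$, Taylor's formula gives, for $z>0$,

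$$D_\nu(y,z)\le\phi_\nu(y)-\phi_\nu(z)-\phi_\nu'(z)(y-z).$$

Take $y=f_j$ and $z=f_{j+m}=\mathbb E(f_j\mid\mathcal G_{j+m})$. On $\{z>0\}$ the linear term has conditional mean zero given $\mathcal G_{j+m}$. On $\{z=0\}$ we have $y=0$ almost surely. Hence

$$\mathbb ED_\nu(f_j,f_{j+m})\le F_j-F_{j+m},\qquad\text{where } F_j=\mathbb E\phi_\nu(f_j).$$

All the $F_j$ lie in one interval of length $T_\nu$. For $\nu=1$ it is $[2u\log u,\,0]$, by Jensen's inequality. For $\nu=q'$ it is $[0,\,2qu]$, since $f_j^{q'}\le f_j$. The sum $\sum_{j\in I}(F_j-F_{j+m})$ consists of $n$ differences of such numbers, and if $m<n$ it telescopes to $m$ of them. This proves (2.4).

*Step 3: Hölder's inequality.* By martingale convergence, for each $i$,

$$\mathbf 1_A=f_{i+1}+\sum_{j\le i}(f_j-f_{j+1})\quad\text{in }\mathcal L^2.$$

We have $\mathbb E(e_if_{i+1})=0$ by independence. Also $\mathbb E[e_i^{(j)}(f_j-f_{j+1})]=0$, because $e_i^{(j)}$ does not involve $\varepsilon_j$, and integrating $f_j$ over $\varepsilon_j$ gives $f_{j+1}$. Writing $d_{i,l}=e_i-e_i^{(i-l)}$, we obtain

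$$\mathbb E(S_n\mathbf 1_A)=\sum_{l=0}^\infty R_l,\qquad\text{where } R_l=\sum_{i=1}^n\mathbb E\big[a_id_{i,l}(f_{i-l}-f_{i-l+1})\big]. \tag{2.5}$$

Since $d_{i,l}$ is independent of $f_{i+1}$, which has mean $u$,

$$\sum_{i=1}^n\mathbb E\big[(a_id_{i,l})^2\,2f_{i+1}\big]=2u|a|_2^2\delta_{l,2}^2,\qquad\text{while}\qquad \sum_{i=1}^n\mathbb E|a_id_{i,l}|^q=|a|_q^q\delta_{l,q}^q. \tag{2.6}$$

Insert (2.3) into $R_l$ with $(y,z,v)=(f_{i-l},f_{i-l+1},f_{i+1})$. Apply Hölder's inequality for $\sum_{i=1}^n\mathbb E$, with exponents $(2,2)$ in the first term and $(q,2,1/\gamma)$ in the second. By (2.6), and by (2.4) with $m=1$, $l+1$ and $l$,

$$
\begin{aligned}
|R_l|&\le (2u)^{1/2}|a|_2\delta_{l,2}\,T_1^{1/2}+|a|_q\delta_{l,q}\,T_{q'}^{1/2}\big[8\big((l+1)\wedge n\big)T_{q'}\big]^\gamma\\
&\le 2u|a|_2\delta_{l,2}\sqrt{\log(1/u)}+6q\,u^{1-1/q}|a|_q\big((l+1)\wedge n\big)^\gamma\delta_{l,q}.
\end{aligned}
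$$

The last line uses $8^\gamma(2q)^{1-1/q}\le6q$. Summing over $l$ and dividing by $u$ gives (2.2). □

### 2.2. Nagaev inequality with dependence adjusted norms

**Theorem 2** (Wu and Wu [14, Theorem 2]). *Assume (1.2), $|a|_2^2=n$ and $\|e_\cdot\|_{q,\alpha}<\infty$, where $q>2$ and $\alpha\ge0$. Put*

$$\varpi_n=\begin{cases}1,&\alpha>1/2-1/q,\\ (1+\log n)^q,&\alpha=1/2-1/q,\\ n^{q/2-1-\alpha q},&\alpha<1/2-1/q.\end{cases}$$

*There is a constant $C$, depending only on $q$ and $\alpha$, such that for every $x>0$,*

$$\mathbb P(|S_n|\ge x)\le C\,\frac{\varpi_n|a|_q^q\|e_\cdot\|_{q,\alpha}^q}{x^q}+2\exp\left(-\frac{x^2}{16\,n\|e_\cdot\|_{2,\alpha}^2}\right). \tag{2.7}$$

*Proof of Theorem 2.* Let $A=\{S_n\ge x\}$ and suppose that $u=\mathbb P(A)>0$. Then $\mathbb E(S_n\mid A)\ge x$, so one of the two terms in (2.2) is at least $x/2$. Solving for $u$, and repeating the argument with $-a$ in place of $a$, we get

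$$\mathbb P(|S_n|\ge x)\le2\left(\frac{12q\,|a|_qW_n}{x}\right)^q+2\exp\left(-\frac{x^2}{16|a|_2^2\Delta_{0,2}^2}\right). \tag{2.8}$$

By definition, $\Delta_{0,2}\le\|e_\cdot\|_{2,\alpha}$. Using $k^\gamma\le\sum_{m=1}^km^{\gamma-1}$ with $k=(l+1)\wedge n$ in (2.1) gives

$$W_n\le\sum_{m=1}^nm^{\gamma-1}\Delta_{m-1,q}\le\|e_\cdot\|_{q,\alpha}\sum_{m=1}^nm^{\gamma-\alpha-1}\le c\,\varpi_n^{1/q}\|e_\cdot\|_{q,\alpha}. \tag{2.9}$$

Here comparison with an integral allows $c=1$ if $\alpha=\gamma$, and $c=1+1/|\alpha-\gamma|$ otherwise. Thus (2.7) holds with $C=2(12qc)^q$. □

**Remark 1.** Theorem 2 contains the full statement of [14], where $\alpha>0$ is assumed and the errors are implicitly centered. The middle case there has the factor $(\log n)^{1+2q}$, which vanishes at $n=1$ and must be read for $n\ge2$. In that range $(1+\log n)^q\le C_q(\log n)^{1+2q}$. The condition for the middle case is printed in [14] as "$\alpha=0$". The proof there shows that $q/2-1-\alpha q=0$ is meant. □

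**Remark 2.** Inequality (2.8) is somewhat sharper than the one in [14], but we claim novelty only for the proof. The bound of Jirak and Wu [7, Lemma 8.2] is already expressed through $|a|_2\Delta_{0,2}$ and a block norm of the weights that is at most $|a|_qW_n$. It also covers maxima of partial sums, which are not part of [14, Theorem 2] and are not treated here. □

**Remark 3.** The argument proves the classical inequality of [11] as well, up to constants. Let $\xi_1,\ldots,\xi_n$ be independent and centered, and take them as the innovations, with $e_i=\xi_i$ and $a_i=1$. Replace each $\xi_i$ by its own independent copy to form $d_{i,0}$. Only $l=0$ contributes to (2.5), and the two sums in (2.6) are at most $4u\sum_i\mathbb E\xi_i^2$ and $2^q\sum_i\mathbb E|\xi_i|^q$. The rest of the proof is unchanged. □

## 3. Lasso bounds with deterministic design

For completeness we deduce the rate of convergence in [14, Theorem 5]. In model (1.1), let $X$ be deterministic, with each column having squared Euclidean norm $n$. Let $\boldsymbol\beta$ have at most $s$ nonzero entries. We impose the restricted eigenvalue condition of [1]: for some $\kappa>0$,

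$$|Xh|_2\ge\kappa\sqrt n\,|h_J|_2\qquad\text{whenever } |J|\le s\text{ and }|h_{J^c}|_1\le3|h_J|_1. \tag{3.1}$$

Here $h_J$ is the restriction of $h\in\mathbb R^p$ to $J$. For $r>0$, let $\hat{\boldsymbol\beta}$ minimize $|Y-Xb|_2^2/n+2r|b|_1$ over $b\in\mathbb R^p$.

**Theorem 3.** *Assume (1.2), (3.1) and $\Delta_{0,q}<\infty$. Let $K_1,K_2>0$ and*

$$r\ge\max\big(K_1\Delta_{0,2}(n^{-1}\log p)^{1/2},\ K_2W_n|X|_q/n\big).$$

*Then, with probability at least $1-2(24q/K_2)^q-2p^{1-K_1^2/64}$,*

$$|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2^2/n\le16sr^2/\kappa^2\qquad\text{and}\qquad|\hat{\boldsymbol\beta}-\boldsymbol\beta|_1\le16sr/\kappa^2.$$

*Proof of Theorem 3.* Apply (2.8) with $x=nr/2$ to each column of $X$ and add the bounds. With the stated probability, every coordinate of $X^\top e$ is at most $nr/2$ in absolute value.

On that event we follow the deterministic argument of [1]. Let $h=\hat{\boldsymbol\beta}-\boldsymbol\beta$ and $Q=|Xh|_2/\sqrt n$, and let $J$ be the support of $\boldsymbol\beta$. Minimality of $\hat{\boldsymbol\beta}$ gives

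$$Q^2\le2e^\top Xh/n+2r(|\boldsymbol\beta|_1-|\hat{\boldsymbol\beta}|_1)\le r|h|_1+2r(|h_J|_1-|h_{J^c}|_1).$$

Thus $Q^2+r|h|_1\le4r|h_J|_1$, and in particular $|h_{J^c}|_1\le3|h_J|_1$. By (3.1) and $|h_J|_1\le\sqrt s\,|h_J|_2$,

$$Q^2+r|h|_1\le4r\sqrt s\,Q/\kappa.$$

Hence $Q\le4r\sqrt s/\kappa$, and so $Q^2+r|h|_1\le16sr^2/\kappa^2$. Both bounds follow. □

By (2.9), $W_n/n$ is at most $c\,n^{-1}\|e_\cdot\|_{q,\alpha}$ when $\alpha>1/2-1/q$, and at most $c\,n^{-1/2-1/q-\alpha}\|e_\cdot\|_{q,\alpha}$ when $0\le\alpha<1/2-1/q$. Theorem 3 therefore covers both choices of the penalty, (4.3) and (4.6), in [14].

## References

[1] Bickel, P., Ritov, Y. and Tsybakov, A. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, **37**, 1705–1732.

[2] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005) Moment inequalities for functions of independent random variables. *Annals of Probability*, **33**, 514–560.

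[3] Burkholder, D. L. (1973) Distribution function inequalities for martingales. *Annals of Probability*, **1**, 19–42.

[4] Garsia, A. M. (1973) *Martingale Inequalities: Seminar Notes on Recent Progress.* W. A. Benjamin, Reading.

[5] Impagliazzo, R., Moore, C. and Russell, A. (2012) An entropic proof of Chang's inequality. arXiv:1205.0263.

[6] Jirak, M. (2026) Optimal nonuniform Berry–Esseen bound with sharp weak dependence. arXiv:2612.00524.

[7] Jirak, M. and Wu, W. B. (2026) Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.

[8] Liu, W., Xiao, H. and Wu, W. B. (2013) Probability and moment inequalities under dependence. *Statistica Sinica*, **23**, 1257–1272.

[9] Marchina, A. (2021) Concentration inequalities for suprema of unbounded empirical processes. *Annales Henri Lebesgue*, **4**, 831–861.

[10] Marton, K. (1986) A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, **32**, 445–446.

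[11] Nagaev, S. V. (1979) Large deviations of sums of independent random variables. *Annals of Probability*, **7**, 745–789.

[12] Rio, E. (2017) About the constants in the Fuk–Nagaev inequalities. *Electronic Communications in Probability*, **22**, 1–12.

[13] Wu, W. B. (2005) Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, **102**, 14150–14154.

[14] Wu, W. B. and Wu, Y. N. (2016) Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, **10**, 352–379.

[15] Zhang, D. and Wu, W. B. (2015) Gaussian approximation for high dimensional time series. arXiv:1508.07036.
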